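\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Small Divisors in Alignment Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the alignment game on the circle, a Hider and a Searcher each choose an arc, and the Searcher pays for the places where the arcs disagree. Gerum and Lidbetter solved this game for costs that are the same at every location. We determine how far their closed form extends when the cost is a positive function $c$ of the location.

Suppose that both arcs have length $\alpha$ and both kinds of error have density $c$. There is then a natural formula that bounds the value from above. If $c$ has H\"older smoothness greater than $3/2$, the lengths for which the formula is exact form a closed set of positive measure. This set is nowhere dense unless $1/c$ is a trigonometric polynomial. The exponent $3/2$ is sharp: for some costs arbitrarily close to a constant in $C^{3/2}$, the formula fails at every length except $1/2$.

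The formula cannot be repaired by splitting the range of lengths into intervals. If $c$ is infinitely differentiable and $1/c$ is not a trigonometric polynomial, there is a set of lengths of positive measure near each of which the value fails to be $C^2$. For nearly constant smooth costs, we also find the measure of the set where the formula fails, to first order, and solve the game with unequal costs and penalties for most pairs of lengths.
\end{abstract}

\section{Introduction}

The damage done by a mistake usually depends on where it is made. An authority that closes a stretch of a ring road to deal with a hidden fault causes needless disruption where the road was sound, and leaves a hazard where it was not. Both losses are larger on busy sections. One might expect a model with uniform losses to be a good guide when the losses vary only slightly, with the formula for its solution needing only a small correction. We show that the right correction depends on the arithmetic of the length of the stretch.

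Our setting is the class of \emph{alignment games} of \citet{GL}. A Hider picks a set $H$ and a Searcher picks a set $S$. She then pays a cost for $S\setminus H$ and a penalty for $H\setminus S$. Gerum and Lidbetter solve several such games on the circle and the interval, with costs proportional to length, and on finite sets, with costs depending on the location. Their values for the continuous games are smooth functions of the lengths, apart from at most countably many thresholds. They propose continuous games with heterogeneous costs and differing lengths as a subject for further work.

Two of their results suggest what should happen on a circle with cost and penalty density $c$. For $c\equiv1$ and arcs of length $\alpha$, the value is $2\alpha(1-\alpha)$ (their Lemma~1). If each player picks one of $n$ locations whose costs $c_i$ are not too unequal, the value is $\frac12\sum c_i-(n-2)^2/(2\sum 1/c_i)$ (their Theorem~11). The continuous analogue of the second formula is
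\begin{equation}\label{eq:U}
U(\alpha)\equiv\frac12\int c-\frac{(1-2\alpha)^2}{2\int 1/c},
\end{equation}
which reduces to the first when $c\equiv 1$. We study the set $E$ of lengths for which the value $V(\alpha)$ equals $U(\alpha)$.

The cost $c(x)=1-\frac1{100}\cos2\pi x$ illustrates our results. Formula~\eqref{eq:U} is exact for more than $93\%$ of all lengths, yet it is wrong at every rational length except $1/2$. At infinitely many rational lengths we compute the value, and it depends on the denominator. The thresholds, by which we mean the lengths that have no neighborhood on which $V$ is $C^2$, form a set of positive measure.

Alignment games belong to the \emph{geometric games} of \citet{Ruckle}. With uniform costs and fixed lengths, the payoff depends only on the size of the overlap, and the overlap game on an interval was solved by \citet{BBF}. Location-dependent weights are familiar from finite \emph{security games} with additive utilities; see, for example, \citet{EB}. As is usual for such games, we describe a strategy by the probability with which it covers each location. For subsets of fixed size in a finite set, any probabilities with the right sum can be realized. The phenomena in this paper arise because this is false for arcs. It has long been known that continuous games can be designed to have pathological solutions \citep{GG}. Here the irregularity appears for every smooth cost outside one explicit family.

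Realizing given probabilities by a random arc is a \emph{small divisor} problem of the kind studied by \citet{Kolmogorov} and \citet{Arnold}, and the gaps in $E$ resemble Arnold's resonance tongues. Our analytic tools come from this subject. Lemma~\ref{lem:weak} is a quantitative estimate for the series of cosecants of \citet{KS}, proved by the truncation method of \citet{SW}. The proof of Theorem~\ref{thm:rough} uses a standard obstruction to solving a difference equation in integrable functions; see \citet{BMM} and \citet{CL} for that equation. We claim no novelty for these tools. Our contribution is the description of the game, and we know of no earlier treatment of the circle game with varying costs.

Section~\ref{sec:def} defines the game. Section~\ref{sec:closed} characterizes $E$ and describes its structure. Section~\ref{sec:thresholds} solves the game at certain rational lengths and proves our main result on thresholds, Theorem~\ref{thm:main}. Section~\ref{sec:near} treats nearly constant costs and shows that smoothness greater than $3/2$ is needed. Section~\ref{sec:unequal} allows unequal costs, penalties and lengths.

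\section{Game Definition}\label{sec:def}

The game is played on $Q=\mathbb R/\Z$, with a continuous positive \emph{cost density} $c$ and a continuous positive \emph{penalty density} $p$. Lengths $\alpha,\beta\in(0,1)$ are fixed. The Hider, who maximizes, chooses an arc $H$ of length $\alpha$. The Searcher, who minimizes, chooses an arc $S$ of length $\beta$. The payoff is
\[
P(H,S)=\int_{S\setminus H}c+\int_{H\setminus S}p.
\]
We identify the arc $[y-\alpha/2,y+\alpha/2)$ with its midpoint $y$. The payoff is continuous in the midpoints, so by the minimax theorem for continuous games there is a value $V(\alpha,\beta)$ and both players have optimal mixed strategies. The payoff is uniformly Lipschitz in the lengths, and hence so is the value.

A mixed Hider strategy is a probability measure $\mu$ on $Q$. Its \emph{coverage}
\[
h(x)=\mu\big((x-\alpha/2,x+\alpha/2]\big)
\]
is the probability that $x\in H$. The Searcher's coverage $s$ is defined in the same way. We identify coverages that agree almost everywhere. The expected payoff is
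\[
P(h,s)=\int \big(c\,s(1-h)+p\,h(1-s)\big),
\]
where integrals are over $Q$ unless otherwise indicated.

Write $e(x)=e^{2\pi ix}$ and $\hat f(m)=\int f(x)e(-mx)\,dx$. Since $h$ is the convolution of $\mu$ with the indicator of an arc,
\begin{equation}\label{eq:fourier}
\int h=\alpha,\qquad \hat h(m)=\frac{\sin\pi m\alpha}{\pi m}\,\hat\mu(m)\quad(m\ne0).
\end{equation}
We write $\|t\|$ for the distance from a real number $t$ to $\Z$, so that $2\|t\|\le|\sin\pi t|\le\pi\|t\|$. The Lebesgue measure of a set $A$ is $|A|$. For $1<\sigma<2$, the space $C^\sigma$ consists of the functions on $Q$ whose derivative is H\"older continuous with exponent $\sigma-1$, with its usual norm $\|\cdot\|_\sigma$. Finally, let
\[
A_nf(x)\equiv\frac1n\sum_{j=0}^{n-1}f(x+j/n).
\]
The operator $A_n$ keeps the Fourier coefficients at multiples of $n$ and deletes the others.

\section{Equal Costs and Penalties}\label{sec:closed}

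Until Section~\ref{sec:unequal} we assume that $p=c$ and $\beta=\alpha$, and we write $V(\alpha)$ for the value. Let
\[
J\equiv\int\frac1c,\qquad g\equiv\frac1{Jc},\qquad h_\alpha\equiv\alpha+(\alpha-\half)(g-1).
\]
Then $\int g=1$ and $\int h_\alpha=\alpha$. With $U$ as in~\eqref{eq:U}, let
\[
E\equiv\{\alpha\in(0,1):V(\alpha)=U(\alpha)\}.
\]
By continuity, $E$ is closed in $(0,1)$.

\subsection{An Upper Bound on the Value}

We first show that the formula is exact precisely when one particular function is a coverage.

\begin{proposition}\label{prop:bound}
Let $c$ be continuous and positive.
\begin{enumerate}[(i)]
\item We have $V(\alpha)\le U(\alpha)$. Equality holds if and only if some mixed strategy has coverage $h_\alpha$, and such a strategy is optimal for both players. In particular, $1/2\in E$.
\item If $\alpha=k/n$ for integers $0<k<n$, then
\[
U(\alpha)-V(\alpha)\ge2(\min c)(\alpha-\half)^2|\hat g(n)|^2.
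\]
\item An irrational $\alpha$ lies in $E$ if and only if
\begin{equation}\label{eq:balanced}
\lfloor n\alpha\rfloor\le\sum_{j=0}^{n-1}h_\alpha(x+j\alpha)\le\lceil n\alpha\rceil\qquad\text{for all }n\ge1\text{ and }x\in Q.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The payoff can be written as
\begin{equation}\label{eq:product}
P(h,s)=\frac12\int c-\frac12\int c(1-2h)(1-2s).
\end{equation}
Substitute $1-2h=(1-2\alpha)g-2(h-h_\alpha)$, and likewise for $s$. The cross terms vanish, because $cg=1/J$ is constant and $h-h_\alpha$ and $s-h_\alpha$ have integral zero. Hence
\[
P(h,s)=U(\alpha)-2\int c(h-h_\alpha)(s-h_\alpha).
\]
A strategy with coverage $h_\alpha$ therefore gives the payoff $U(\alpha)$ against every reply, whichever player uses it. For $\alpha=1/2$, the uniform strategy has this coverage.

Now let $h$ be the coverage of an optimal Hider strategy. The Searcher may use the same mixed strategy, so
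\begin{equation}\label{eq:deficit}
U(\alpha)-V(\alpha)\ge U(\alpha)-P(h,h)=2\int c(h-h_\alpha)^2.
\end{equation}
This proves (i). If $\alpha=k/n$, then $\hat h(n)=0$ by~\eqref{eq:fourier}, while $\hat h_\alpha(n)=(\alpha-\half)\hat g(n)$. Part (ii) follows from~\eqref{eq:deficit} and Bessel's inequality.

For (iii), note that the arcs $(x+j\alpha-\alpha/2,x+j\alpha+\alpha/2]$, $0\le j<n$, are laid end to end. They cover each point of $Q$ either $\lfloor n\alpha\rfloor$ or $\lceil n\alpha\rceil$ times. So if $h_\alpha$ is a coverage, then~\eqref{eq:balanced} holds for almost all $x$, and by continuity for all $x$.

Conversely, assume~\eqref{eq:balanced}. Since $\alpha$ is irrational and $h_\alpha$ has period $1$, there is a function $G$ on the dense set $\Z+\alpha\Z\subset\mathbb R$ with $G(0)=0$ and
\[
G(t+1)=G(t)+1,\qquad G(t+\alpha)=G(t)+h_\alpha(t).
\]
For integers $n\ge0$ and $k$,
\[
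G(t+n\alpha-k)-G(t)=\sum_{j=0}^{n-1}h_\alpha(t+j\alpha)-k.
\]
By~\eqref{eq:balanced}, this is non-negative if $n\alpha>k$ and non-positive if $n\alpha<k$. Thus $G$ is non-decreasing. The function $F(x)=\lim_{t\downarrow x}G(t)$ on $\mathbb R$ is non-decreasing and right-continuous. It satisfies the same two equations as $G$, because $h_\alpha$ is continuous. The increments of $F(\cdot+\alpha/2)$ define a probability measure on $Q$, and its coverage is $F(x+\alpha)-F(x)=h_\alpha(x)$.
\end{proof}

\subsection{The Lengths for Which the Bound Is Attained}

To construct strategies we invert~\eqref{eq:fourier}. For a continuous real function $f$, define
\[
L_\alpha f(x)\equiv\sum_{m\in\Z:\ m\alpha\notin\Z}\frac{\pi m\hat f(m)}{\sin\pi m\alpha}\,e(mx),
\qquad
T_\alpha f\equiv\sum_{m\ge1:\ m\alpha\notin\Z}\frac{\pi m|\hat f(m)|}{\|m\alpha\|}.
\]
If $T_\alpha f<\infty$, the first series converges absolutely to a continuous real function with integral zero, and $|L_\alpha f|\le T_\alpha f$.

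We call $\alpha\in(0,1)$ \emph{regular} if it is irrational, $T_\alpha g<\infty$, and the function
\[
u_\alpha\equiv1+(\alpha-\half)L_\alpha g
\]
is strictly positive. In that case $u_\alpha$ is a probability density, and by~\eqref{eq:fourier} its coverage is $h_\alpha$. So regular lengths belong to $E$, and it is optimal for both players to draw their midpoints from $u_\alpha$.

The size of the set of regular lengths is controlled by the quantity
\[
N(f)\equiv\sum_{m\ge1}m(1+\log m)|\hat f(m)|.
\]

\begin{lemma}\label{lem:weak}
Let $f$ be a continuous real function on $Q$.
\begin{enumerate}[(i)]
\item For every $t>0$, we have $|\{\alpha\in(0,1):T_\alpha f>t\}|\le8\pi N(f)/t$.
\item If $3/2<\sigma<2$ and $f\in C^\sigma$, then $N(f)\le K_\sigma\|f\|_\sigma$, where $K_\sigma$ depends only on $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we may assume $0<N(f)<\infty$. Put $a_m=\pi m|\hat f(m)|/t$ and $\theta=2\sum_{m\ge1}a_m$. When $\alpha$ is uniform on $(0,1)$, each $\|m\alpha\|$ is uniform on $[0,1/2]$. So the set of $\alpha$ with $\|m\alpha\|<\theta/m^2$ for some $m$ has measure at most $\pi^2\theta/3\le8\sum a_m$. Outside this set,
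\[
\frac{T_\alpha f}{t}\le\frac12+Y(\alpha),\qquad\text{where }
Y(\alpha)=\sum_{m:\ \theta/m^2\le\|m\alpha\|\le\theta}\frac{a_m}{\|m\alpha\|}.
\]
Since $\int_0^1Y\le4\sum a_m\log m$, Markov's inequality gives $|\{Y>1/2\}|\le8\sum a_m\log m$. Adding the two bounds proves (i).

For (ii), Parseval's identity applied to $f'(x+1/(4M))-f'(x)$ gives
\[
\sum_{M\le m<2M}m^2|\hat f(m)|^2=O(M^{2-2\sigma}\|f\|_\sigma^2).
\]
By the Cauchy--Schwarz inequality, $\sum_{M\le m<2M}m|\hat f(m)|=O(M^{3/2-\sigma}\|f\|_\sigma)$. Multiply by $1+\log 2M$ and sum over $M=1,2,4,\ldots$.
\end{proof}

\begin{theorem}\label{thm:cantor}
Suppose $N(g)<\infty$, which holds whenever $c\in C^\sigma$ for some $\sigma>3/2$.
\begin{enumerate}[(i)]
\item The regular lengths have measure at least $1-4\pi N(g)$.
\item The regular lengths have Lebesgue density $1$ at the point $1/2$. In particular, $|E|>0$.
\item The set $E$ is nowhere dense if and only if $1/c$ is not a trigonometric polynomial.
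\end{enumerate}
\end{theorem}

Note that parts (ii) and (iii) do not require $c$ to be close to a constant.

\begin{proof}
Every irrational $\alpha$ with $T_\alpha g\le2$ is regular, so (i) follows from Lemma~\ref{lem:weak}.

For (ii), let $a=\min g>0$. Write $g=\psi+f$, where $\psi$ is the partial Fourier sum of degree $M$, and $M$ is large enough that $|f|\le a/4$. Let $\alpha=\half+\delta$ with $\delta$ irrational. For each fixed $m\neq0$,
\[
\lim_{\delta\to0}\frac{\delta\pi m}{\sin\pi m\alpha}=\cos\frac{\pi m}2,
\]
as one sees by treating odd and even $m$ separately. Hence, uniformly in $x$,
\[
1+\delta L_\alpha\psi(x)\longrightarrow\frac{\psi(x+\frac14)+\psi(x-\frac14)}2\ge\frac{3a}4.
\]
So for all small $\eta>0$, we have $1+\delta L_\alpha\psi>a/2$ whenever $|\delta|<\eta$. Such a length $\alpha$ is regular unless $T_\alpha f>a/(2\eta)$. By Lemma~\ref{lem:weak}, the exceptions make up a proportion at most $8\pi N(f)/a$ of the interval $(\half-\eta,\half+\eta)$. Since $N(f)\to0$ as $M\to\infty$, part (ii) follows.

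If $g$ is a trigonometric polynomial, we can take $f=0$ in this argument. Then all irrational lengths near $1/2$ are regular, and the closed set $E$ contains an interval. Otherwise, $\hat g(n)\ne0$ for infinitely many $n\geq 1$. For each such $n$, Proposition~\ref{prop:bound}(ii) excludes from $E$ every fraction $k/n\ne1/2$. These fractions are dense, so $E$ is nowhere dense.
\end{proof}

A nonconstant trigonometric polynomial cannot have a trigonometric polynomial as its reciprocal, since degrees add under multiplication. The simplest example is therefore
\begin{equation}\label{eq:example}
c(x)=1-\varepsilon\cos2\pi x,\qquad\varepsilon=\frac{2r}{1+r^2},\quad0<r<1.
\end{equation}
Here $J=(1-\varepsilon^2)^{-1/2}$, and $g$ is the Poisson kernel, with $\hat g(m)=r^{|m|}$. Thus $E$ has positive measure and contains no rational number except $1/2$. For $\varepsilon=1/100$ we have $N(g)<0.0051$, which gives $|E|>0.93$.

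\section{Thresholds for Smooth Costs}\label{sec:thresholds}

In this section $c$ is infinitely differentiable, so $\hat g(m)$ decays faster than any power of $m$. Let $R$ be the set of regular lengths $\alpha$ for which there is some $\gamma>0$ with
\begin{equation}\label{eq:dioph}
\|m\alpha\|\ge\gamma m^{-2}\qquad\text{for all }m\ge1.
\end{equation}
For a given $\gamma$, this condition fails on a set of measure at most $\pi^2\gamma/3$. So almost every regular length belongs to $R$, and $|R|>0$ by Theorem~\ref{thm:cantor}.

\subsection{Rational Lengths}

We will need to approximate a point of $R$ by fractions whose denominators are dictated by the cost function. Continued fractions do not allow us to prescribe the denominator, so we use the following lemma.

\begin{lemma}\label{lem:fractions}
Suppose $\alpha\in(0,1)$ satisfies~\eqref{eq:dioph}, and let $\gamma'=\min\{1,\gamma/2\}$. For every sufficiently large $n$ there is a fraction $\alpha_n=k_n/n\in(0,1)$ in lowest terms such that $|\alpha_n-\alpha|\le n^{-1/2}$ and
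\begin{equation}\label{eq:fractions}
\|m\alpha_n\|\ge\gamma'm^{-11}\qquad\text{for all }m\ge1\text{ not divisible by }n.
\end{equation}
\end{lemma}

\begin{proof}
Call an integer $k$ a candidate if it is coprime to $n$ and $|k-n\alpha|\le\sqrt n$. For large $n$, all candidates lie strictly between $0$ and $n$. Let $d(n)$ be the number of divisors of $n$. By inclusion and exclusion, the number of candidates is at least
\[
2\sqrt n\prod_{q\mid n,\ q\text{ prime}}\Big(1-\frac1q\Big)-d(n)\ge\frac{2\sqrt n}{d(n)}-d(n).
\]
This tends to infinity, by the standard bound $d(n)=n^{o(1)}$.

If $m\le n^{1/10}$ and $n$ is large, every candidate satisfies
\[
\|mk/n\|\ge\gamma m^{-2}-mn^{-1/2}\ge(\gamma-n^{-1/5})m^{-2}\ge\gamma'm^{-11}.
\]
Now let $m>n^{1/10}$ and $\ell=\gcd(m,n)$. As $k$ runs through the residues modulo $n$, the point $mk/n\in Q$ visits each multiple of $\ell/n$ exactly $\ell$ times. So at most $2nm^{-11}$ residues satisfy $0<\|mk/n\|<m^{-11}$. The sum of these bounds over all $m>n^{1/10}$ is $O(1)$. Hence for large $n$, some candidate $k_n$ avoids all these residues. Since $k_n$ is coprime to $n$, we have $\|mk_n/n\|>0$ whenever $n\nmid m$, and~\eqref{eq:fractions} follows.
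\end{proof}

At these fractions the game can be solved exactly.

\begin{theorem}\label{thm:rational}
Suppose $c$ is infinitely differentiable and $\alpha\in R$. Let $\alpha_n$ be as in Lemma~\ref{lem:fractions}. For all sufficiently large $n$,
\[
V(\alpha_n)=\frac12\int c-\frac{(1-2\alpha_n)^2}{2J}\int\frac1{A_ng},
\]
and the density $1+(\alpha_n-\half)L_{\alpha_n}(g/A_ng)$ is optimal for both players.
\end{theorem}

\begin{proof}
Write $g/A_ng=g+\rho_n$. As $n\to\infty$, the function $A_ng-1$ tends uniformly to zero together with each of its derivatives. The same is therefore true of $\rho_n$, and~\eqref{eq:fractions} gives
\[
T_{\alpha_n}\rho_n\le\frac\pi{\gamma'}\sum_{m\ge1}m^{12}|\hat\rho_n(m)|\longrightarrow0.
\]
The coefficients of $L_{\alpha_n}g$ converge to those of $L_\alpha g$, and are bounded by a constant multiple of the summable sequence $|m|^{12}|\hat g(m)|$. So the proposed density converges uniformly to $u_\alpha$, and it is positive for large $n$.

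Since $A_n(g/A_ng)=1$, the function $g/A_ng-1$ has zero Fourier coefficients at all multiples of $n$. By~\eqref{eq:fourier}, the proposed density has coverage
\[
h=\alpha_n+(\alpha_n-\half)\Big(\frac g{A_ng}-1\Big),\qquad\text{so that}\qquad c(1-2h)=\frac{1-2\alpha_n}{JA_ng}.
\]
The last function has period $1/n$. Its integral over any arc of length $k_n/n$ is thus $\alpha_n$ times its integral over $Q$. By~\eqref{eq:product}, the payoff against every arc is the stated value, whichever player uses the density.
\end{proof}

For the cost~\eqref{eq:example}, the function $A_ng$ is the Poisson kernel with parameter $r^n$, evaluated at $nx$. The theorem gives
\[
V\Big(\frac{k_n}n\Big)=\frac12-\frac{\sqrt{1-\varepsilon^2}}2\Big(1-\frac{2k_n}n\Big)^2\,\frac{1+r^{2n}}{1-r^{2n}}.
\]
On $E$, the value is given by the same expression without the last factor.

\subsection{A Set of Thresholds of Positive Measure}

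Recall that a length is a \emph{threshold} if $V$ is not twice continuously differentiable on any neighborhood of it. Theorem~\ref{thm:cantor} alone does not produce thresholds, because an infinitely differentiable function can vanish on any closed set. We need to compare the depth of a gap in $E$ with its width.

\begin{theorem}\label{thm:main}
Suppose $c$ is infinitely differentiable and $1/c$ is not a trigonometric polynomial. Then every $\alpha\in R$ is a threshold. Consequently, the thresholds have positive measure, they have density $1$ at $1/2$, and their measure is at least $1-4\pi N(g)$.
\end{theorem}

\begin{proof}
Fix $\alpha\in R$. The sequence $m^6|\hat g(m)|$ tends to zero and has infinitely many nonzero terms. By taking the largest term of each tail, we find infinitely many $n$ such that
\begin{equation}\label{eq:record}
b_n\equiv|\hat g(n)|>0\qquad\text{and}\qquad|\hat g(m)|\le(n/m)^6b_n\quad\text{for all }m\ge n.
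\end{equation}
Throughout the proof, $n\to\infty$ through these values. Note that $b_n=o(n^{-6})$. Let $\alpha_n$ be given by Lemma~\ref{lem:fractions}, and put $K=4/\min u_\alpha$.

We first show that, for large $n$, the interval
\[
I_n=[\alpha_n+Kb_n,\ \alpha_n+2Kb_n]
\]
contains a regular length $\xi_n\ne\alpha$. Split the Fourier series of $g-1$ as $f_1+f_2+f_3$. Here $f_1$ contains the frequencies with $|m|\le n^3$ and $n\nmid m$, $f_2$ contains those with $0<|m|\le n^3$ and $n\mid m$, and $f_3$ contains those with $|m|>n^3$. Consider an irrational $\xi=\alpha_n+\delta\in I_n$. For large $n$ we have $n^3\delta\le1/(2n)$.

If $m>0$ is a frequency of $f_1$, then $m\delta\le1/(2n)\le\|m\alpha_n\|/2$. So $\|m\xi\|\ge\gamma'm^{-11}/2$ by~\eqref{eq:fractions}. By dominated convergence, $L_\xi f_1\to L_\alpha g$ uniformly, however the points $\xi\in I_n$ are chosen.

If $m=jn>0$ is a frequency of $f_2$, then $\|m\xi\|=m\delta$. By~\eqref{eq:record},
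\[
T_\xi f_2\le\frac{\pi b_n}\delta\sum_{j\ge1}j^{-6}\le\frac4K.
\]

For $f_3$, condition~\eqref{eq:record} gives
\[
N(f_3)\le\sum_{m>n^3}m^2|\hat g(m)|\le n^6b_n\sum_{m>n^3}m^{-4}\le\frac{b_n}{n^3}.
\]
By Lemma~\ref{lem:weak}, we have $T_\xi f_3\le1/n$ outside a set of $\xi$ of measure at most $8\pi b_n/n^2$. For large $n$ this is less than $|I_n|=Kb_n$. We can therefore choose an irrational $\xi_n\in I_n\setminus\{\alpha\}$ with $T_{\xi_n}f_3\le1/n$. Then $T_{\xi_n}g<\infty$, and the three estimates give
\[
\min u_{\xi_n}\ge\min u_\alpha-\frac2K-o(1)=\frac12\min u_\alpha-o(1).
\]
Thus $\xi_n$ is regular for large $n$, as claimed.

Now suppose that $V$ is $C^2$ near $\alpha$. Then so is $D=U-V$. This function is non-negative and vanishes at $\alpha$ and at $\xi_n$, so $D'(\alpha)=D'(\xi_n)=0$. Since $\xi_n\to\alpha$ and $\xi_n\ne\alpha$, it follows that $D''(\alpha)=0$. Taylor's theorem at $\xi_n$ and the continuity of $D''$ now give
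\[
D(\alpha_n)=o\big((\alpha_n-\xi_n)^2\big)=o(b_n^2).
\]
But Proposition~\ref{prop:bound}(ii) gives $D(\alpha_n)\ge2(\min c)(\alpha_n-\half)^2b_n^2$. As $\alpha_n\to\alpha\ne1/2$, this is a contradiction. The remaining assertions follow from Theorem~\ref{thm:cantor}, since almost every regular length is in $R$.
\end{proof}

It is useful to compare this with the interval game with uniform costs and equal lengths, whose value is linear between consecutive points $1/M$, $M=1,2,\ldots$ \citep[Theorem~5]{GL}. Under the hypotheses of Theorem~\ref{thm:main}, no description of that kind exists. Open intervals on which $V$ is $C^2$ cannot cover almost all lengths, even if infinitely many are allowed. For the cost $1-\frac1{100}\cos2\pi x$, they cover less than $7\%$.

\section{Nearly Constant Costs}\label{sec:near}

We now take
\begin{equation}\label{eq:perturb}
c=\frac1{1+\varepsilon\varphi},
\end{equation}
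where $\varphi$ is a fixed continuous real function with $\int\varphi=0$, and $\varepsilon>0$ satisfies $\varepsilon\max|\varphi|<1$. Then $J=1$ and $g=1+\varepsilon\varphi$.

\subsection{The Total Length of the Gaps}

If $N(\varphi)<\infty$, Theorem~\ref{thm:cantor} shows that formula~\eqref{eq:U} fails on a set of measure $O(\varepsilon)$. We can find the exact constant. Write $\operatorname{osc}f=\max f-\min f$, and define
\[
\Lambda(\varphi)\equiv\max\varphi+\sum_{0<k/n<1}\Big|\frac12-\frac kn\Big|\operatorname{osc}A_n\varphi,
\]
where the sum is over fractions in lowest terms.

\begin{theorem}\label{thm:gaps}
Suppose $N(\varphi)<\infty$ and $c$ is given by~\eqref{eq:perturb}. Then $\Lambda(\varphi)$ is finite, and
\[
|E|=1-\varepsilon\Lambda(\varphi)+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.
\]
\end{theorem}

\begin{proof}
The functional $\Lambda$ is subadditive. If $f$ has integral zero and $N(f)<\infty$, then
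\begin{equation}\label{eq:Lambda}
\Lambda(f)\le\sum_{n\ge1}n\max|A_nf|\le2\sum_{m\ge1}|\hat f(m)|\sum_{n\mid m}n\le2N(f).
\end{equation}
For a fraction $k/n\in[0,1]$ in lowest terms, put $F_{k/n}=(\half-k/n)A_n\varphi$. This function has integral zero. Let $Z_{k/n}$ be the open interval from $\min F_{k/n}$ to $\max F_{k/n}$, restricted to positive numbers if $k/n=0$ and to negative numbers if $k/n=1$. The lengths of these intervals sum to $\Lambda(\varphi)$.

We first bound $1-|E|$ from below. An arc of length $\alpha$ contains $\lfloor n\alpha\rfloor$ or $\lceil n\alpha\rceil$ of any $n$ equally spaced points. So if $\alpha\in E$, the continuous function $A_nh_\alpha-k/n$ cannot take both signs. For $\alpha=k/n+\varepsilon z$,
\[
A_nh_\alpha-k/n=\varepsilon(z-F_{k/n})+\varepsilon^2zA_n\varphi.
\]
For small $\varepsilon$, this takes both signs for every $z$ in a given compact subset of $Z_{k/n}$. The excluded lengths arising from finitely many distinct fractions form disjoint sets when $\varepsilon$ is small. Hence $\liminf_{\varepsilon\downarrow0}(1-|E|)/\varepsilon\ge\Lambda(\varphi)$.

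For the opposite bound, suppose first that $\varphi$ is a trigonometric polynomial of degree $M$. Let $B(\varphi,\varepsilon)$ be the set of irrational $\alpha\in(0,1)$ for which $1+\varepsilon(\alpha-\half)L_\alpha\varphi$ is not strictly positive. Outside fixed small neighborhoods of the fractions with denominator at most $M$, the functions $L_\alpha\varphi$ are uniformly bounded. So $B(\varphi,\varepsilon)$ lies in these neighborhoods for small $\varepsilon$.

Let $\alpha=k/n+\delta$ lie in one of them. The multiplier $\pi m/\sin\pi m\alpha$ is bounded if $n\nmid m$, and equals $(-1)^{jk}/\delta+O(1)$ if $m=jn\neq0$. Therefore
\[
(\alpha-\half)L_\alpha\varphi(x)=-\frac{F_{k/n}(x+k/(2n))}{\delta}+O(1),
\]
uniformly in $x$. If $\alpha\in B(\varphi,\varepsilon)$, it follows that
\[
\varepsilon\min F_{k/n}-O(\varepsilon^2)\le\delta\le\varepsilon\max F_{k/n}+O(\varepsilon^2).
\]
Summing over the fractions gives $|B(\varphi,\varepsilon)|\le\varepsilon\Lambda(\varphi)+O(\varepsilon^2)$.

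In general, write $\varphi=\psi+f$, where $\psi$ is the partial Fourier sum of degree $M$, and fix $0<t<1$. An irrational $\alpha$ is regular if $\alpha\notin B(\psi,\varepsilon/(1-t))$ and $T_\alpha f\le2t/\varepsilon$. By Lemma~\ref{lem:weak} and~\eqref{eq:Lambda},
\[
\limsup_{\varepsilon\downarrow0}\frac{1-|E|}\varepsilon
\le\frac{\Lambda(\psi)}{1-t}+\frac{4\pi N(f)}t
\le\frac{\Lambda(\varphi)+2N(f)}{1-t}+\frac{4\pi N(f)}t.
\]
Letting $M\to\infty$ and then $t\to0$ completes the proof.
\end{proof}

\subsection{Costs of Smoothness $3/2$}

Theorems~\ref{thm:cantor} and~\ref{thm:gaps} apply in $C^\sigma$ for every $\sigma>3/2$. At $\sigma=3/2$, an arbitrarily small perturbation can destroy the formula at all lengths but one.

\begin{theorem}\label{thm:rough}
There is a function $\varphi\in C^{3/2}$ with $\int\varphi=0$ such that, whenever $0<\varepsilon<1/\max|\varphi|$, the cost~\eqref{eq:perturb} has $E=\{1/2\}$. These costs tend to $1$ in $C^{3/2}$ as $\varepsilon\to0$.
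\end{theorem}

\begin{proof}
We use the Rudin--Shapiro polynomials \citep{Rudin}. For each $j\ge0$, there is a polynomial $P_j$ of degree $2^j-1$, with all coefficients $\pm1$, such that $|P_j(z)|\le2^{(j+1)/2}$ when $|z|=1$. Let
\[
\varphi=\sum_{j\ge0}\varphi_j,\qquad\varphi_j(x)=4^{-j}\operatorname{Re}\big(e(2^jx)P_j(e(x))\big).
\]
Then $\int\varphi=0$. For $2^j\le m<2^{j+1}$, we have
\begin{equation}\label{eq:large}
|\hat\varphi(m)|=\frac{4^{-j}}2\ge\frac1{2m^2}.
\end{equation}
The trigonometric polynomial $\varphi_j$ has degree less than $2^{j+1}$ and size $O(2^{-3j/2})$. By Bernstein's inequality, $\varphi_j'=O(2^{-j/2})$ and $\varphi_j''=O(2^{j/2})$. Hence
\[
|\varphi'(x)-\varphi'(y)|=O\Big(\sum_{j\ge0}\min\{2^{-j/2},\,2^{j/2}|x-y|\}\Big)=O(|x-y|^{1/2}),
\]
so $\varphi\in C^{3/2}$. The costs tend to $1$ because $C^{3/2}$ is a Banach algebra.

By~\eqref{eq:large} and Proposition~\ref{prop:bound}, the only rational number in $E$ is $1/2$. Suppose that an irrational $\alpha$ lies in $E$, and let $\mu$ have coverage $h_\alpha$. The distributional derivative of the coverage is the difference of the translates of $\mu$ by $-\alpha/2$ and $\alpha/2$. This derivative is the continuous function $h_\alpha'$, so the singular part of $\mu$ is invariant under rotation by $\alpha$. A finite measure invariant under an irrational rotation is a multiple of Lebesgue measure. The singular part is therefore zero, and $\hat\mu(m)\to0$ by the Riemann--Lebesgue lemma.

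On the other hand, \eqref{eq:fourier} and~\eqref{eq:large} give, for $m\geq1$,
\[
|\hat\mu(m)|=\frac{\pi m\,\varepsilon|\alpha-\half|\,|\hat\varphi(m)|}{|\sin\pi m\alpha|}\ge\frac{\varepsilon|\alpha-\half|}{2m\|m\alpha\|}.
\]
By Dirichlet's theorem, $m\|m\alpha\|<1$ for infinitely many $m$. This is a contradiction.
\end{proof}

\section{Unequal Costs, Penalties and Lengths}\label{sec:unequal}

Finally, we return to the general game of Section~\ref{sec:def}. Put
\[
w\equiv c+p,\qquad J_w\equiv\int\frac1w,\qquad g_w\equiv\frac1{J_ww},\qquad\alpha^*\equiv\int\frac cw,\qquad\beta^*\equiv\int\frac pw.
\]
The candidate coverages and value are now
\[
h_\alpha\equiv\frac cw+(\alpha-\alpha^*)g_w,\qquad s_\beta\equiv\frac pw+(\beta-\beta^*)g_w,
\]
\[
U(\alpha,\beta)\equiv\int\frac{cp}w-\frac{(\alpha-\alpha^*)(\beta-\beta^*)}{J_w}.
\]
For constant densities, $U(\alpha,\beta)$ is the value in Lemma~1 of \citet{GL}, and $\alpha^*,\beta^*$ are the critical lengths in their Proposition~2. Let $\nu\equiv N(c/w)+N(g_w)$. By Lemma~\ref{lem:weak}, $\nu\to0$ as $c$ and $p$ approach positive constants in $C^\sigma$, for any $\sigma>3/2$.

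\begin{theorem}\label{thm:unequal}
Suppose $8\pi\nu<1$. There is a set $W\subset(0,1)$ of irrational numbers, with $|W|\ge1-8\pi\nu$, that has the following properties.
\begin{enumerate}[(i)]
\item If $\alpha,\beta\in W$, the value is $U(\alpha,\beta)$. The unique optimal strategies of the Hider and Searcher have densities $1+L_\alpha h_\alpha$ and $1+L_\beta s_\beta$, respectively.
\item If $\beta\in W$, the set $\{\alpha:V(\alpha,\beta)=U(\alpha,\beta)\}$ is nowhere dense, unless $c/w$ and $1/w$ are both trigonometric polynomials.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $wg_w$ is constant, the expansion used in Proposition~\ref{prop:bound} gives
\begin{equation}\label{eq:general}
P(h,s)=\int\frac{cp}w-\int w\Big(h-\frac cw\Big)\Big(s-\frac pw\Big)=U(\alpha,\beta)-\int w(h-h_\alpha)(s-s_\beta).
\end{equation}
Let $f$ be the real function with $\hat f(m)=|\widehat{c/w}(m)|+|\hat g_w(m)|$, so that $N(f)=\nu$. Let $W$ be the set of irrational $\alpha\in(0,1)$ with $T_\alpha f<1$. Lemma~\ref{lem:weak}, with $t\uparrow1$, gives $|W|\ge1-8\pi\nu$.

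As $p/w=1-c/w$, we have $T_\alpha h_\alpha\le T_\alpha f$ and $T_\beta s_\beta\le T_\beta f$. So for lengths in $W$, the densities in (i) are strictly positive, and their coverages are $h_\alpha$ and $s_\beta$. By~\eqref{eq:general}, each gives the payoff $U(\alpha,\beta)$ against every reply. This proves (i), apart from uniqueness.

Now let $\beta\in W$, and let $\alpha$ be any length with $V(\alpha,\beta)=U(\alpha,\beta)$. Let $h$ be the coverage of an optimal Hider strategy. Its payoff against an arc is continuous in the midpoint and is at least $U(\alpha,\beta)$. The average of this payoff under the positive density $1+L_\beta s_\beta$ equals $U(\alpha,\beta)$, so the payoff is constant. By~\eqref{eq:general}, the function $w(h-h_\alpha)$ then has the same integral over every arc of length $\beta$. Since $\beta$ is irrational, its Fourier coefficients vanish at all $m\ne0$, and it is constant. The constant is zero, because $\int(h-h_\alpha)=0$. Thus $h=h_\alpha$.

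For irrational $\alpha$, the coverage determines the strategy by~\eqref{eq:fourier}. This proves uniqueness for the Hider in (i). Exchanging the players and reversing the inequality proves it for the Searcher.

The set in (ii) is closed in $(0,1)$. If it contains an interval, then for every large $n$ it contains two distinct fractions of the form $k/n$. At both, $h_\alpha$ is a coverage, so
\[
\widehat{c/w}(n)+(\alpha-\alpha^*)\hat g_w(n)=0.
\]
Hence $\widehat{c/w}(n)=\hat g_w(n)=0$ for all large $n$, which proves (ii).
\end{proof}

\section{Conclusions}

We have shown how far the closed-form solution of the alignment game on the circle extends to costs that vary with location. Table~\ref{tab:summary} collects the results for equal costs and penalties and equal lengths. For sufficiently smooth costs, the formula survives on a set of lengths of positive measure. It survives on an interval only if the reciprocal of the cost is a trigonometric polynomial. For every other infinitely differentiable cost, the value has a set of thresholds of positive measure.

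\begin{table}[ht]
\centering
\caption{The set $E$ of lengths for which formula~\eqref{eq:U} gives the value}\label{tab:summary}
\small
\begin{tabular}{p{5.6cm}p{6.6cm}l}
\toprule
\textbf{Cost density} & \textbf{Conclusion} & \textbf{Result}\\
\midrule
Continuous & $V\le U$, and the irrational points of $E$ are characterized by~\eqref{eq:balanced} & Proposition~\ref{prop:bound}\\[2pt]
$1/c$ a trigonometric polynomial & $E$ contains an interval around $1/2$ & Theorem~\ref{thm:cantor}\\[2pt]
Any other $c\in C^\sigma$, $\sigma>3/2$ & $E$ is nowhere dense and $|E|>0$ & Theorem~\ref{thm:cantor}\\[2pt]
As in the previous row, with $c\in C^\infty$ & The thresholds have positive measure & Theorem~\ref{thm:main}\\[2pt]
$1/c=1+\varepsilon\varphi$, $\int\varphi=0$, $N(\varphi)<\infty$ & $|E|=1-\varepsilon\Lambda(\varphi)+o(\varepsilon)$ & Theorem~\ref{thm:gaps}\\[2pt]
Certain $c$ arbitrarily near $1$ in $C^{3/2}$ & $E=\{1/2\}$ & Theorem~\ref{thm:rough}\\
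\bottomrule
\end{tabular}
\end{table}

Outside $E$, we have computed the value only at the fractions of Theorem~\ref{thm:rational}. It would be interesting to describe optimal play throughout a gap, and to decide whether $V$ is continuously differentiable for smooth costs. We also leave open whether the thresholds can be infinite in number when $1/c$ is a trigonometric polynomial.

\end{document}
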